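# Projected Adaptive Cubic Regularization for Derivative-Free Box Constrained Optimization with Lipschitz Hessian: The Dimension Exponent 3/2 Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to find an $\varepsilon$-KKT point, in the normal cone sense, of a box constrained problem in $n$ variables. The Hessian is $L$-Lipschitz, the initial gap is at most $\Delta$, and $T=\Delta\sqrt L\,\varepsilon^{-3/2}$. A projected cubic regularization algorithm that samples only feasible points drives the true criticality measure to zero. With suitable initial parameters it uses $O(n^2+n^{3/2}T)$ values, an order already known when infeasible samples are allowed. Our main result is a nearly matching lower bound. For fixed $\eta>0$ and $A\ge1$, large $n$, and $1\le T\le n^A$, every randomized algorithm needs more than $n^{3/2-\eta}T$ exact values. This holds on every box with finite lower bounds and sides at least $\Delta/\varepsilon$, including the nonnegative orthant. On these boxes the complexity is therefore $n^{3/2+o(1)}T$ for $\sqrt n\le T\le n^A$.

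## 1. Introduction

We consider the problem

$$\min f(y)\quad\text{s.t.}\quad y\in\Omega=\{y\in\mathbb R^n:\ l\le y\le u\},\tag{1}$$

where $l_i<u_i$ for every $i$, and only values of $f$ can be computed. The function is bounded below on $\Omega$ and has a Lipschitz Hessian.

He, Wang, and Zhu [1] proposed a derivative-free cubic regularization algorithm for (1). Their main theorem says that a criticality measure of the interpolation model tends to zero. It gives no rate, and it rests on an assumption about how the regularization parameter behaves along the run. We replace it by a convergence theorem for the true measure, with an evaluation bound and with assumptions on $f$ alone. We then prove that no algorithm, deterministic or randomized, can lower the exponent of $n$ in the leading term of this bound.

Section 2 reviews earlier work. Section 3 describes the algorithm, and Section 4 proves its convergence (Theorem 1). Section 5 proves the lower bound (Theorem 2), which is the main contribution.

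## 2. Literature Review

Nesterov and Polyak [2] proved that cubic regularization needs $O(T)$ iterations. Cartis et al. treated convex constraints in [3], and in [4] they obtained $O(n^2\varepsilon^{-3/2})$ function values without constraints. Doikov and Grapiglia [6] used the lazy Hessians of [5] to reach $O(n^{3/2}\varepsilon^{-3/2})$ values for composite problems. This is the best earlier bound for (1) that we know for the measures used here. Theorem 1 is a variant of their result, with feasible samples and no target accuracy as input. We do not claim its order as new.

Without constraints, lazy Hessians can be accelerated. Adil et al. [7] reduced the number of gradients from $O(n+n^{1/2}T)$ to $\tilde O(n+n^{1/3}T)$. Chen, Liu, Luo, and Zhang removed the logarithms, as reported by Wu et al. [8], who proved a matching lower bound. Counting $n$ numbers per gradient, this suggests the exponent $4/3$ for (1). Theorem 2 rules that out.

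Other lower bounds concern different questions. The paper [9] proves an $\Omega(\varepsilon^{-2})$ first-order bound over a specially constructed polytope. Sun and Bao [10] study boxes in fixed dimension with a second-order oracle. Dorn et al. [11] study exact function values in convex optimization. We know of no published lower bound for (1) with exponent $3/2$.

Our proof borrows several ideas. Gaussian masking of exact linear measurements appears in [12], and splitting measurements between two parties appears in [13]. Lemma 3 combines concatenated code pairs of Calderbank–Shor type [15] with the spectral argument of the pattern matrix method [14]. The Gaussian comparison in Lemma 4 is familiar from Bayesian regret bounds [16]. Hardness of mixed equilibria in potential games was studied in [17], and quadratic penalties encode computations in a box in [18]. A hierarchy in which prematurely discovered subtrees are charged to the algorithm is also used in [8].

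### 2.1. Notations

- $\|\cdot\|$ is the Euclidean or operator norm.
- $P_\Omega$ is the projection onto $\Omega$, and $N_\Omega(y)$ is the normal cone.
- $T=\Delta\sqrt L\,\varepsilon^{-3/2}$ and $[b]=\{1,\dots,b\}$.
- $\log$ has base 2.
- The *sign* of a bit $\beta$ is $(-1)^\beta$.

## 3. Development of the Algorithm

**Definition 1.** For $y\in\Omega$, let

$$\chi(y)=\operatorname{dist}\big(0,\nabla f(y)+N_\Omega(y)\big),\qquad \kappa(y)=\|y-P_\Omega(y-\nabla f(y))\|.$$

We call $y$ an $\varepsilon$-KKT point if $\chi(y)\le\varepsilon$.

The measure $\kappa$ is the projected gradient measure of [1]. Since $y=P_\Omega(y+v)$ for $v\in N_\Omega(y)$ and $P_\Omega$ is nonexpansive, $\kappa\le\chi$.

Let $x\in\Omega$ and $0<\delta\le\frac14\min_i(u_i-l_i)$. Choose $h_i\in\{\delta,-\delta\}$ with $x+2h_ie_i\in\Omega$, and set

$$g_i(x,\delta)=\frac{4f(x+h_ie_i)-f(x+2h_ie_i)-3f(x)}{2h_i},$$

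$$H_{ij}(x,\delta)=\frac{f(x+h_ie_i+h_je_j)-f(x+h_ie_i)-f(x+h_je_j)+f(x)}{h_ih_j}.$$

All these samples are feasible.

### 3.1. Initialization Step

Choose $y_0\in\Omega$, $\sigma_0>0$, and $0<\delta_0\le\frac14\min_i(u_i-l_i)$. Set $k=0$.

### 3.2. Main Step

*Step 1:* set $\delta_k=\delta_0/(k+1)$, $H_k=H(y_k,\delta_k)$, and $x_0=y_k$.

*Step 2:* for $t=0,\dots,n-1$, let

$$\varphi_t(d)=g(x_t,\delta_k)^{\top}d+\tfrac12d^{\top}H_kd+\tfrac13\sigma_k\|d\|^3,$$

and find $x_{t+1}=x_t+d_t\in\Omega$ with

$$\varphi_t(d_t)\le0,\qquad \operatorname{dist}\big(0,\nabla\varphi_t(d_t)+N_\Omega(x_{t+1})\big)\le\sigma_k\|d_t\|^2.\tag{2}$$

*Step 3:* compute $\bar\chi_t=\operatorname{dist}(0,g(x_t,\delta_k)+N_\Omega(x_t))$ and $E_k=f(x_0)-f(x_n)+n\sigma_k\delta_k^3$. The iteration is *successful* if

$$\sum_{t=1}^n\bar\chi_t^{3/2}\le102\sqrt{\sigma_k}\,E_k.\tag{3}$$

*Step 4:* set $(y_{k+1},\sigma_{k+1})=(x_n,\sigma_k)$ after a successful iteration, and $(y_k,2\sigma_k)$ otherwise. Increase $k$ and return to Step 1.

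**Remark 1.** A global minimizer of the model over the box satisfies (2). Finding a step needs no further values of $f$. We count only evaluations, although constrained cubic steps can be computationally hard [19]. One iteration uses at most $(n+1)(2n+1)+n(n-1)/2\le6n^2$ values.

## 4. Global Convergence Analysis

**Assumption 1.** The function $f$ is $C^2$ on $\Omega$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ there.

**Assumption 2.** $f(y_0)-\inf_\Omega f\le\Delta$.

Assumption 1 is not listed in [1]. It is, however, the usual condition under which the fully quadratic interpolation models used there exist.

**Lemma 1.** *Under Assumption 1, $\|g(x,\delta)-\nabla f(x)\|\le\sqrt nL\delta^2$ and $\|H(x,\delta)-\nabla^2f(x)\|\le nL\delta$.*

*Proof.* The formula for $g_i$ is exact for quadratics, so its error is at most $(4+8)L\delta^3/(12\delta)=L\delta^2$. The entry $H_{ij}$ is the mean of $\partial_{ij}f(x+ah_ie_i+a'h_je_j)$ over $(a,a')\in[0,1]^2$, so its error is at most $L\delta$. ∎

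**Lemma 2.** *Under Assumption 1, iteration $k$ is successful if $\sigma_k\ge30nL$.*

*Proof.* Drop the index $k$. Put $r_t=\|d_t\|$, $a=\delta+\frac1n\sum_tr_t$, and $Z=n\delta^3+\sum_tr_t^3$. Lemma 1 gives $\|H-\nabla^2f(x_t)\|\le nLa$. Convexity gives $\sum_t(a^3+r_t^3)\le5Z$. By (2), Taylor's theorem, and Young's inequality,

$$f(x_{t+1})-f(x_t)\le-\tfrac\sigma3r_t^3+nL\big(a^2r_t+\tfrac12ar_t^2+\tfrac16r_t^3\big)\le-\tfrac\sigma3r_t^3+nL(a^3+r_t^3).$$

Hence $E\ge\sigma Z/3-5nLZ\ge\sigma Z/6$. The second condition in (2) gives

$$\bar\chi_{t+1}\le2\sigma r_t^2+2\sqrt nL\delta^2+nLar_t+\tfrac12Lr_t^2\le\tfrac94\sigma\max\{a,r_t\}^2.$$

Thus $\sum_t\bar\chi_t^{3/2}\le17\sigma^{3/2}Z$, and (3) follows. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Put $\bar\sigma=\max\{\sigma_0,60nL\}$ and $\Gamma=\Delta+2n\bar\sigma\delta_0^3$. Then*

$$\lim_{k\to\infty}\chi(y_k)=\lim_{k\to\infty}\kappa(y_k)=0.$$

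*For every $\varepsilon>0$, a point with $\chi(x_t)\le\bar\chi_t+\sqrt nL\delta_k^2\le\varepsilon$ is generated within*

$$6n^2\Big(1+\log\frac{\bar\sigma}{\sigma_0}\Big)+900\,n\sqrt{\bar\sigma}\,\Gamma\varepsilon^{-3/2}$$

*feasible evaluations. If $\sigma_0=nL$ and $\delta_0^3\le\Delta/(n^2L)$, this is $O(n^2+n^{3/2}T)$.*

*Proof.* By Lemma 2, $\sigma_k\le\bar\sigma$, and at most $\log(\bar\sigma/\sigma_0)$ iterations are unsuccessful. Over the successful iterations, the numbers $E_k$ are nonnegative and sum to at most $\Gamma$. Therefore (3) gives

$$\sum_{k\text{ successful}}\ \sum_{t=1}^n\big(\bar\chi_t+\sqrt nL\delta_k^2\big)^{3/2}\le\sqrt2\big(102\sqrt{\bar\sigma}\,\Gamma+2n\bar\sigma^{3/2}\delta_0^3\big)\le150\sqrt{\bar\sigma}\,\Gamma.$$

By Lemma 1, each summand is at least $\chi(x_t)^{3/2}$. This proves the limits. At most $150\sqrt{\bar\sigma}\,\Gamma/(n\varepsilon^{3/2})$ successful iterations can have all their summands above $\varepsilon^{3/2}$. Remark 1 now gives the count. ∎

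## 5. Optimality of the Evaluation Bound

A *query* returns the exact value of $f$, or of one partial derivative of $f$, at any point of $\mathbb R^n$. Algorithms are measurable, adaptive, and possibly randomized, and they output a point of $\Omega$. Auxiliary symbols from Sections 3 and 4 are reused below.

We hide a key in a random table so that many linear measurements are needed to find it. We then build a potential game whose approximate equilibria all reveal the key. Finally, we turn the potential into an objective for (1), each value of which is one linear measurement of the table.

Fix $\eta\in(0,\frac12]$, $A\ge1$, and an even integer $s\ge20/\eta$. Let $1\le T\le n^A$. Let $b$ be the power of two with $b^{s+2}\le n<(2b)^{s+2}$, and let $D$ be the largest integer with

$$b^{D+15-s/2}\le T.\tag{4}$$

Then $D\ge1$, and $D$ is bounded in terms of $s$ and $A$. Throughout this section $n$ is large. Asymptotic notation refers to $n\to\infty$ with $s,A$ fixed, uniformly in $T$. Exponents written $n^{O(1)}$ are absolute.

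Let $m=2\lceil\sqrt{\log b}\rceil$, and let $M=m^h$ be the largest power of $m$ not exceeding $b^s$. Put

$$d=(m/10)^h,\qquad k_j=(j+3)\log b,\qquad k=k_D,\qquad N=4M(k+1),$$

$$\gamma=\frac dN,\qquad \lambda=\frac\gamma{16},\qquad P=\frac{\lambda^2d^2}{512M}.$$

The numbers $M,d,N,P$ are $b^{s+o(1)}$, while $2^m$ and $1/\gamma$ are $b^{o(1)}$.

### 5.1. Encoding a Bit

Take a uniformly random invertible matrix over $\mathbb F_2$ with columns $c_1,\dots,c_m$. Let $c_1^*,\dots,c_m^*$ be the rows of its inverse. Set

$$C_\beta=\beta c_1+\operatorname{span}(c_2,\dots,c_{m/2}),\qquad C^*=c_1^*+\operatorname{span}(c^*_{m/2+1},\dots,c_m^*).$$

Each of the fewer than $2^{m/2+1}$ combinations defining $C_1$ and $C^*$ is a uniform nonzero vector. At most $2^{0.47m}$ vectors have weight below $m/10$. By a union bound, we can fix the matrix so that $C_1\cup C^*$ contains none of them.

Words of $C_0$ and $C_1$ then differ in at least $m/10$ positions. The uniform laws on $C_0$ and $C_1$ have different Fourier coefficients only on $C^*$. Hence they agree on every set of fewer than $m/10$ positions.

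To encode a bit, give it to the root of an $m$-ary tree of depth $h$.

- An internal vertex receiving $\beta$ draws a uniform label from $C_\beta$ and passes its $i$th bit to the $i$th child.
- A leaf receiving $\beta$ draws a uniform label $(\alpha,\alpha')\in\mathbb Z_4^2$ subject to $\psi(\alpha'-\alpha)=(-1)^\beta$, where $\psi(0)=\psi(1)=1$ and $\psi(2)=\psi(3)=-1$.

Write each element of $\mathbb Z_4$ as two signs. The $\alpha$'s form the *left half* $V\in\{\pm1\}^{2M}$, and the $\alpha'$'s form the *right half* $V'$. Let $\mu_\beta$ be the law of $(V,V')$ when the root receives $\beta$.

**Lemma 3.** *Each half is uniformly distributed under both laws. Encodings of different bits differ in at least $d$ entries. For all functions $\Phi,\Phi'$ with values in $[0,1]$,*

$$\big|\mathbb E_{\mu_0}\Phi(V)\Phi'(V')-\mathbb E_{\mu_1}\Phi(V)\Phi'(V')\big|\le2\cdot2^{-d/2}.$$

*Proof.* The first claim holds conditionally on the bits received by the leaves. The second follows by induction on $h$.

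The bits received by any fewer than $d$ leaves have a law independent of the root bit. Indeed, fewer than $m/10$ subtrees of the root contain at least $(m/10)^{h-1}$ of these leaves. By induction, the other subtrees reveal nothing about the bits they receive. So the law depends on fewer than $m/10$ positions of the root label.

Let $\beta_i$ be the bit received by leaf $i$. Relative to the uniform law on $\mathbb Z_4^M\times\mathbb Z_4^M$, the density of $\mu_\beta$ is $\mathbb E\prod_i(1+(-1)^{\beta_i}\psi(\alpha_i'-\alpha_i))$. The difference of the two densities is therefore

$$\sum_{|S|\ge d}c_S\prod_{i\in S}\psi(\alpha_i'-\alpha_i),\qquad|c_S|\le2.$$

This is a convolution kernel on $\mathbb Z_4^M$. We have $\hat\psi(0)=0$ and $|\hat\psi|\le2^{-1/2}$. At a given frequency, only the term whose $S$ is the support of that frequency contributes. The operator norm is thus at most $2\cdot2^{-d/2}$. ∎

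### 5.2. The Hidden Table

A *node* of level $j\in\{0,\dots,D\}$ is a tuple $\nu=(i_D,\dots,i_j)$ with entries in $[b]$. Its *path* is $(i_D,\dots,i_{j+1})$. Its *predecessors* are

$$(i_D,\dots,i_j-1)\ \text{ if }i_j>1,\qquad(i_D,\dots,i_j,b)\ \text{ if }j\ge1.$$

Every node except the level-$D$ node $\nu_*=(b)$ is a predecessor of exactly one node. Following successors always leads to $\nu_*$.

Each node has an independent uniform *content* $\omega_\nu\in\{0,1\}^k$. The *key* of a level-$j$ node is the concatenation of the first $k_j$ bits of its predecessors' contents. The node owns one *cell* for every binary string of that length. The cell indexed by the key is its *marked cell* and holds the message $(1,\omega_\nu)$. Its other cells hold the zero message of length $k+1$.

Encoding all message bits independently gives a word $U_c\in\{\pm1\}^N$ for every cell $c$. The table $X$ consists of the vectors

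$$X_c=U_c+\lambda G_c,$$

where the $G_c$ are independent standard Gaussian vectors.

**Lemma 4.** *An algorithm making at most $Q=Pb^{D+1}/10$ adaptive linear measurements of $X$ outputs the key of $\nu_*$ with probability $o(1)$.*

*Proof.* Fix the algorithm's random seed. Let it finish by reading all $N$ entries of the cell of $\nu_*$ that it names. Split each measurement into its parts on the left and right halves, and orthonormalize successively. We obtain at most $2(Q+N)$ vectors $\Lambda_r$, each supported on one side and determined by earlier answers. A redundant measurement is replaced by $\Lambda_r=0$ with fresh noise. By rotation invariance, the answers are

$$Y_r=\langle\Lambda_r,U\rangle+\lambda g_r,$$

where $g_r$ is standard normal and independent of $U$ and the past.

Call a cell $c$ *heavy* once the running sum $\sum_r\|\Lambda_{r,c}\|^2$ exceeds $P$. At most $2(Q+N)/P\le b^{D+1}/4$ cells become heavy. The named cell does, because its final sum is $N$.

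*Light cells hide their messages.* Consider two assignments of messages that differ only in two cells. Stop just before receiving the answer to the first measurement that makes one of these cells heavy. We claim that the two laws of the stopped transcript are within total variation $2(k+1)e^{-d/5}$.

It suffices to change one message bit. Condition on all other encodings, and pad the stopped transcript $Y$ to a fixed length with zero measurements. Given the remaining encoding $(V,V')$, the density of $Y$ factors as $p(Y|V)p'(Y|V')$. Each factor is a product of Gaussian densities and makes sense for all real arguments.

Let $\xi$ be centered Gaussian in $\mathbb R^{2M}$ with covariance $t^2I$, where $t^2=32M/d$. Put $\bar p(Y)=\mathbb E\,p(Y|\xi)$ and $\bar p'(Y)=\mathbb E\,p'(Y|\xi)$. Then $\int\bar p\,\bar p'\,dY=1$. For fixed $Y$, the stopping rule gives

$$\mathbb E\ln p(Y|V+\xi)\ge\ln p(Y|V)-\frac{t^2P}{2\lambda^2}=\ln p(Y|V)-\frac d{32}.$$

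A Gaussian change of variables and Jensen's inequality yield

$$\bar p(Y)=\mathbb E\Big[p(Y|V+\xi)\,e^{-\langle V,\xi\rangle/t^2-M/t^2}\Big]\ge e^{-d/16}p(Y|V).$$

The same holds for $p'$. Apply Lemma 3 to $e^{-d/16}p/\bar p$ and $e^{-d/16}p'/\bar p'$, and integrate over $Y$. The total variation is at most $2^{-d/2}e^{d/8}\le e^{-d/5}$. This proves the claim.

*Counting nodes.* Call a node *found* if its marked cell is heavy at the end. Call a level-$j$ node *costly* if it owns more than $b^{j+1}$ heavy cells at the end. Call it *lucky* if it is found, is not costly, and has a predecessor that is not found.

Fix a level-$j$ node $\nu$, a predecessor $\nu'$, and all contents except $\omega=\omega_{\nu'}$. Only the message in the marked cell of $\nu'$ and the position $c(\omega)$ of the marked cell of $\nu$ depend on $\omega$. Let $\mathcal E_\omega$ be the event that $c(\omega)$ becomes heavy at a step after which

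- the marked cell of $\nu'$ is still not heavy, and
- $\nu$ owns at most $b^{j+1}$ heavy cells.

This event is determined by the transcript stopped for these two cells. By the claim, replacing both messages by zero changes its probability by at most $2(k+1)e^{-d/5}$.

The resulting assignment does not depend on $\omega$. In any run, at most $b^{j+1}$ positions $c(\omega)$ can satisfy $\mathcal E_\omega$. Each position has probability at most $2^{-k_j}=b^{-j-3}$. Averaging over $\omega$ and summing over the predecessors shows that $\nu$ is lucky with probability $O(b^{-2})$.

Let $Z$ be the sum of $b^{j+1}$ over all lucky nodes, with $j$ the level of the node. Level $j$ has $b^{D-j+1}$ nodes, so $\mathbb EZ=O(b^D)$.

If the algorithm is correct, then $\nu_*$ is found. Each level-0 node is then either found or has a costly or lucky node on its chain of successors. At most $b^{j+1}$ such chains pass through a given level-$j$ node. Consequently,

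$$b^{D+1}\le2\,\#\{\text{heavy cells}\}+Z\le\tfrac12b^{D+1}+Z.$$

By Markov's inequality, this has probability $O(1/b)$. ∎

### 5.3. A Potential Game

For each pair $p=(j,i)$ with $0\le j\le D$ and $i\in[b]$, we introduce a *port*. It serves all level-$j$ nodes with last entry $i$. A cell of such a node is addressed by a path and a key string. The port is *low* if $2j+6\le s$, and *high* otherwise. There are three kinds of players.

*Selectors.* For $1\le j\le D$, the selector of level $j$ chooses a distribution $\pi_j$ on $[b]$.

*Address players.* A low port has one address player. It chooses a joint distribution $x_p$ of a key string and of the path digits at levels $j<j'\le\min\{D,s-j-6\}$. We call these digits *copied*. This player has at most $b^{2(j+3)}b^{s-2j-6}=b^s$ pure strategies. A high port has no copied digits. It has one address player for each key bit, choosing a distribution on $\{0,1\}$.

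A random cell $c_p$ is obtained by drawing independently from the address players of $p$ and from the selectors of the uncopied path digits. These selectors, together with the bit players of a high port, are the *slow players* of $p$.

*Readers.* Each port has one reader. A pure strategy is either to be idle or to label $k+1$ trees so that they encode a message $(1,\omega)$. For a mixed strategy, let $a_p$ be the probability of not being idle. Let $w_p\in\mathbb R^N$ be the expected word and $v_p\in\mathbb R^k$ the expected sign vector of $\omega$. Being idle contributes zero to both.

Readers and address players have the level of their port.

A reader's mixed strategy has a short description. Use nonnegative variables $a,a'$ with $a+a'=1$, and one nonnegative variable for each label of each tree vertex. The *mass of $\beta$* at a vertex is the sum over the labels available on receiving $\beta$. Impose these linear equations:

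- At each root, the two masses sum to $a$. At the first root, the mass of 0 vanishes.
- At every other vertex, the mass of $\beta$ equals the sum over the parent's labels that pass $\beta$ to it.

Sampling labels from the roots downward shows that the solutions are exactly the marginals of mixed strategies. The quantities $a_p,w_p,v_p$ are linear in these variables. A reader has $n_1=Nb^{o(1)}$ variables, so the game has $b^{s+1+o(1)}\le n$ variables in all.

Put

$$\rho=\frac{b(\log b)^2}{\gamma}=b^{1+o(1)},\qquad\tau_j=b\rho^j,\qquad W_j=b^4\rho^j,\qquad S_j=\frac{\gamma W_j}{\log b}.$$

For $p=(j,i)$, let $\xi_p$ be the expected sign vector of the key string drawn at $p$. Let $v_p^-$ be the concatenation of the first $k_j$ entries of $v_{j,i-1}$ and $v_{j-1,b}$, omitting ports that do not exist. Let $x_p^{j'}$ be the marginal of a copied digit, and set $B_p=\mathbb E\langle w_p,X_{c_p}\rangle/N$. All players maximize

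$$\begin{aligned}\Psi={}&\sum_{p=(j,i)}\Big[W_j\big(B_p-(1-\tfrac\gamma2)a_p\big)+\tau_j\langle\xi_p,v_p^-\rangle+10W_j\sum_{j'\text{ copied}}\langle x_p^{j'},\pi_{j'}\rangle\Big]\\&-\sum_{j=1}^DS_j\sum_{i=1}^b\pi_j(i)\Big(a_{j,i}+\sum_{i'<i}(1-a_{j,i'})\Big).\end{aligned}\tag{5}$$

We call these the *verification*, *guidance*, *copy*, and *selection* terms. The function $\Psi$ is affine in each player's variables. A profile is an *equilibrium* if no player of level $j$ can raise $\Psi$ by more than $3\rho^j$ by deviating alone.

Let $\mathcal G$ be the following event. Every $\|G_c\|$ is at most $2\sqrt N$. Moreover, for each port and each pure choice of its slow players, the matrix of the at most $b^s$ corresponding columns $X_c$ has norm at most $C(\sqrt N+b^{s/2})=b^{o(1)}\sqrt N$, where $C$ is a large absolute constant.

An $N_1\times N_2$ matrix with independent uniform signs or standard normal entries has norm $O(\sqrt{N_1}+\sqrt{N_2})$ with probability at least $1-2e^{-N_1}$ [20, Theorem 4.4.5]. Apply this to the left halves, the right halves, and the noise. Together with the chi-square tail bound and a union bound over polynomially many cells, it gives $\Pr(\mathcal G)=1-o(1)$.

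We assume $\mathcal G$ in Lemmas 5–7. For every word $U'$ encoding a message, $|\langle U',X_c\rangle|\le2N$. Lemma 3 also gives

$$\frac{\langle U_c,X_c\rangle}N\ge1-\frac\gamma8,\qquad\frac{\langle U',X_c\rangle}N\le1-2\gamma+\frac\gamma8\quad\text{if the messages differ.}\tag{6}$$

**Lemma 5.** *Consider an equilibrium, a level $j$, and digits $i_D,\dots,i_{j+1}$ such that*

$$\pi_{j'}(i_{j'})\ge1-\frac{6\log b}{\gamma b^4}\qquad\text{for all }j'>j.\tag{7}$$

*Let $p=(j,i)$ and $\nu=(i_D,\dots,i_{j+1},i)$. Suppose that*

*(i) $a_p\ge b^{-2}$, or*

*(ii) $v_p^-$ is entrywise within $1/2$ of the sign vector of the key of $\nu$.*

*Then $p$ is **full**, meaning that $a_p\ge1-b^{-2}$, that $v_p$ is entrywise within $1/2$ of the sign vector of $\omega_\nu$, and that the key of $\nu$ is drawn at $p$ with probability above $1/2$.*

*Proof.* Write $a,W,\tau$ for $a_p,W_j,\tau_j$.

*The path.* Suppose a copied digit differs from $i_{j'}$ with probability $\vartheta$. Overwriting it by $i_{j'}$ gains at least $9W\vartheta$ in the copy term and loses at most $4W\vartheta$ in verification. Thus $\vartheta\le b^{-4}$. By (7), the path of $c_p$ is wrong with probability at most $b^{-4+o(1)}$.

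From now on, evaluate $B_p$ with the path of $\nu$ substituted. This changes $WB_p$ by at most $b^{o(1)}\rho^j$, both before and after a deviation of the reader or an overwriting of key bits. With this substitution, each such deviation gains at most some $e=b^{o(1)}\rho^j$.

*The key.* For a cell $c$ of $\nu$, put $g(c)=\langle w_p,X_c\rangle/N-(1-\gamma/2)a$. Then $|g(c)|\le3a$. By (6), $g(c)\le-\gamma a$ unless $c$ is marked.

Relative to being idle, any pure strategy of the reader changes the guidance and selection terms by at most

$$bk\tau_{j+1}+S_j=o(\gamma W).\tag{8}$$

The deviation to being idle therefore gives $\bar g:=\mathbb Eg(c_p)\ge-o(\gamma)a-e/W$. Put $a_0=4e/(\gamma W)=b^{-4+o(1)}$. If $a\ge a_0$, then $\bar g\ge-\gamma a/2$.

Take an address player whose key bits are not all correct with probability $\vartheta>0$. Let $g_-$ be the mean of $g$ on that event. Let $g_+$ be the mean of $g$ after these bits are overwritten by the correct ones. Since the players draw independently,

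$$\bar g=(1-\vartheta)g_++\vartheta g_-,\qquad g_-\le-\gamma a.$$

Overwriting gains $\vartheta W(g_+-g_-)$ in verification. If $a\ge a_0$, then $(1-\vartheta)(g_+-g_-)\ge\gamma a/2$, so $g_+-g_-\ge\gamma a/2$. If $a<a_0$, then $W(g_+-g_-)\ge-6Wa_0=-o(\tau)$.

In case (i), the guidance term loses at most $4k\tau\vartheta$, while verification gains at least $\vartheta\gamma b\tau/2$. In case (ii), the guidance term gains at least $\tau\vartheta$. In both cases the total gain is at least $\tau\vartheta/2$. Hence $\vartheta\le2e/\tau=b^{-1+o(1)}$. There are at most $2k$ address players, so the whole key is correct with probability $1-o(\gamma)$.

*The reader.* By (6) and (8), playing the word of the marked cell now beats being idle by at least $\gamma W/4$. Playing a word with wrong content is worse than being idle. The total probability of being idle or having wrong content is therefore at most $4e/(\gamma W)\le b^{-2}$. ∎

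**Lemma 6.** *In every equilibrium, port $(D,b)$ draws the key of $\nu_*$ with probability above $1/2$.*

*Proof.* Suppose not. At level $j=D$, condition (7) is vacuous and some port is not full. We show that this situation passes down one level at a time.

Assume that (7) holds at level $j$, and let $(j,i_j)$ be the first port there that is not full. Lemma 5 gives $a_{j,i_j}<b^{-2}$. If $j=0$, condition (ii) holds for this port, because the preceding port is full or absent. This is a contradiction.

Let $j\ge1$. The last parenthesis in (5) is at most $1/b$ for $i=i_j$, and at least $1-b^{-2}$ for every other $i$. The other terms containing $\pi_j$ have total size $O(bW_{j-1})=o(S_j)$. Moving all mass to $i_j$ thus gains at least $(1-\pi_j(i_j))S_j/2$. This gain is at most $3\rho^j$, so (7) holds at level $j-1$.

Port $(j-1,b)$ is not full, since otherwise condition (ii) would hold for $(j,i_j)$. We can therefore descend to level 0, which is impossible. ∎

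### 5.4. The Objective Function

Let $z_q$ denote the variables of player $q$, and let $j(q)$ be its level. Its strategy set $\mathcal P_q$ is defined by $z_q\ge0$ and linear equations. Let $t_q$ be the norm of the residual of these equations, and let $\mathcal P=\prod_q\mathcal P_q$.

Any $z\ge0$ can be rounded, without queries, to $\hat z\in\mathcal P$ with

$$\|z_q-\hat z_q\|\le n^{O(1)}t_q.\tag{9}$$

For a distribution, normalize it. For a reader, normalize $(a,a')$ and proceed down the trees, rescaling each group of labels to its prescribed mass. If a group is zero, place the mass on any of its members. The $\ell_1$ change at a vertex is at most the change at its parent plus the absolute residuals of its own equations. This proves (9).

Formula (5) defines a polynomial on the whole space. We cut off its terms $B_p$ away from $\mathcal P$. For $p=(j,i)$, put

$$r=\rho^{\max\{j,\,s-j-5\}},\qquad R=r\rho^{-j},\qquad\zeta_p=(w_p/\sqrt N,\ x_p),$$

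with the scalar $x_p=1$ for a high port. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,3]$ and to 0 on $[4,\infty)$. In (5), multiply $B_p$ by

$$\phi\big(\|\zeta_p\|^2/R^2\big)\prod_{q\text{ slow for }p}\phi\Big(b\sum_{i'}\sqrt{z_{q,i'}^2+b^{-4}}-b\Big).\tag{10}$$

This factor equals 1 near $\mathcal P$. We keep the name $\Psi$ for the result.

Finally, set $y_q=\alpha_qz_q$. Here $\alpha_q=\rho^{j(q)}/\sqrt{n_1}$ for readers and $\alpha_q=\rho^{j(q)}$ for the other players. Add unused variables to reach dimension $n$, and define

$$F(y)=-\Psi(z)+K\sum_q\rho^{j(q)}t_q^2,\qquad K=n^{C_1},$$

where $C_1$ is a sufficiently large absolute constant.

**Lemma 7.** *Let $\Omega'$ be a box with lower bound 0 and sides at least $\rho^D$. Put $L_0=b^{18-s}$ and $\Delta_0=b^{D+6}$.*

*(a) On $\mathbb R^n$, the Hessian of $F$ is $L_0$-Lipschitz and has norm at most $n^{O(1)}$.*

*(b) At every point corresponding to $\mathcal P$, we have $F-\inf_{\Omega'}F\le\Delta_0$.*

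*(c) If $y$ is a 2-KKT point of $F$ on $\Omega'$, then $\hat z$ is an equilibrium.*

*Proof.* (a) Only the terms containing $B_p$ are not quadratic. Fix $p=(j,i)$, and differentiate with respect to $y$.

The map $\zeta_p$ is affine, and its derivative has norm at most $b^{o(1)}\rho^{-j}=b^{o(1)}R/r$. There are $O(\log b)$ slow players. Each has at most $b$ variables and scale $\alpha_q\ge r$. On the support of (10), we have $\|\zeta_p\|\le2R$ and $\|z_q\|_1\le1+4/b$ for every slow player.

By $\mathcal G$, the multilinear form $B_p$ satisfies

$$|B_p|\le b^{o(1)}\,\|w_p/\sqrt N\|\,\|x_p\|\prod_{q\text{ slow}}\|z_q\|_1.$$

Its derivative of order $t\le3$ is therefore at most $b^{t/2+o(1)}R^2r^{-t}$ on that support. The derivative of order $t$ of (10) is at most $b^{2t+o(1)}r^{-t}$. By the product rule, this port contributes at most

$$b^{6+o(1)}\frac{W_jR^2}{r^3}=\frac{b^{10+o(1)}}{\rho^jr}\le b^{15-s+o(1)}$$

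to the third derivative of $F$. Summing over the $O(b)$ ports gives at most $L_0$.

Every term containing player $q$ has weight at most $n\rho^{j(q)}$, and $R\le n$. Hence, in the variables $z$,

$$\|\nabla_q\Psi\|\le n^{O(1)}\rho^{j(q)}\ \text{ on }\mathcal P,\qquad\|\nabla^2_{qq'}\Psi\|\le n^{O(1)}\rho^{\min\{j(q),j(q')\}}\ \text{ everywhere}.\tag{11}$$

The exponents in (9) and (11) do not depend on $C_1$. Adding the penalty and dividing by $\alpha_q\alpha_{q'}$ gives the bound on $\nabla^2F$.

(b) On $\mathcal P$, $|\Psi|=O(bW_D)=b^{D+5+o(1)}$. For $z\ge0$, (9) and (11) give

$$\Psi(z)\le\Psi(\hat z)+n^{O(1)}\sum_q\rho^{j(q)}(t_q+t_q^2).$$

For large $C_1$, it follows that $F\ge-\max_{\mathcal P}|\Psi|-\rho^D$ on $\Omega'$.

(c) We have $\langle\nabla F(y),y'-y\rangle\ge-2\|y'-y\|$ for all $y'\in\Omega'$. Changing only player $q$ to any $z_q'\in\mathcal P_q$ keeps the point in $\Omega'$ and gives

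$$\langle\nabla_q\Psi(z),z_q'-z_q\rangle+2K\rho^{j(q)}t_q^2\le2\alpha_q\|z_q'-z_q\|.\tag{12}$$

Choose the player with the largest residual $t$, and take $z_q'=\hat z_q$. By (9) and (11), $Kt^2\le n^{O(1)}(1+t)t$. For large $C_1$, this yields $t\le n^{O(1)}/K$.

Now drop the penalty from (12) and replace $z$ by $\hat z$. Each side changes by at most $\rho^{j(q)}n^{O(1)}/K=o(\rho^{j(q)})$. Since $\alpha_q\operatorname{diam}\mathcal P_q\le\sqrt2\rho^{j(q)}$, we obtain

$$\langle\nabla_q\Psi(\hat z),z_q'-\hat z_q\rangle\le3\rho^{j(q)}.$$

Near $\mathcal P$, the function $\Psi$ is affine in $z_q$. The left side is thus exactly the gain of the deviation. ∎

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every $\eta>0$ and $A\ge1$, there is $n_0$ such that the statements below hold whenever*

$$n\ge n_0,\qquad1\le T=\Delta\sqrt L\,\varepsilon^{-3/2}\le n^A,$$

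*and $\Omega$ has finite lower bounds and sides $u_i-l_i\in[\Delta/\varepsilon,\infty]$.*

*There are a point $y_0\in\Omega$ and a distribution of smooth functions on $\mathbb R^n$, all with globally $L$-Lipschitz Hessian and satisfying Assumption 2, such that:*

*(a) Every randomized algorithm making at most $n^{3/2-\eta}T$ queries outputs a point with $\chi(y)\le\varepsilon$ with probability at most $1/4$.*

*(b) If $L\varepsilon\le n^{-C_0}$, the same holds for the weaker requirement $\kappa(y)\le\varepsilon$.*

*Proof.* We may assume $\eta\le1/2$. Put $\theta=\sqrt{\varepsilon L_0/L}$ and

$$f(y)=\varepsilon\theta\,F\big((y-l)/\theta\big).$$

Draw $X$ conditionally on $\mathcal G$, and let $y_0$ correspond to a fixed point of $\mathcal P$.

By Lemma 7(a), $\nabla^2f$ is $L$-Lipschitz. By (4), $\Delta_0\sqrt{L_0}\le T$, which is the same as $\varepsilon\theta\Delta_0\le\Delta$. In particular, $\theta\rho^D\le\Delta/\varepsilon$, so Lemma 7 applies to $\Omega'=(\Omega-l)/\theta$. Lemma 7(b) then gives Assumption 2.

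Since $\nabla f=\varepsilon\nabla F$, Lemmas 6 and 7(c) show that the key of $\nu_*$ can be computed from any point with $\chi\le2\varepsilon$.

We also have $\|\nabla^2f\|\le\sqrt{L\varepsilon/L_0}\;n^{O(1)}$ and $1/L_0\le n$. Under the hypothesis of (b), with $C_0$ large, this norm is at most 1. The point $y^+=P_\Omega(y-\nabla f(y))$ then satisfies

$$\chi(y^+)\le\|\nabla f(y^+)-\nabla f(y)\|+\|y-y^+\|\le2\kappa(y),$$

and it is obtained with $n$ more queries.

The function $f$ depends on $X$ only through the terms $B_p$, and this dependence is linear with known coefficients. Each query is therefore one linear measurement of $X$. In both (a) and (b), a successful run yields the key of $\nu_*$ after at most $n^{3/2-\eta}T+n$ measurements.

By the maximality of $D$ in (4),

$$\frac{Pb^{D+1}}{10}\ge T\,b^{3s/2-15-o(1)}=T\,n^{3/2-18/(s+2)-o(1)}\ge n^{3/2-\eta}T+n.$$

Extend the algorithm arbitrarily to tables outside $\mathcal G$, keeping its query limit. Lemma 4 bounds the probability of finding the key by $o(1)$. Conditioning on $\mathcal G$, which has probability $1-o(1)$, preserves this bound. ∎

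**Corollary 1.** *Fix $A\ge1$, and let $\sqrt n\le T\le n^A$. On the boxes of Theorem 2, under Assumptions 1 and 2 with known $L$ and $\Delta$, the worst-case number of function values needed to find an $\varepsilon$-KKT point with probability at least $1/2$ is*

$$n^{3/2+o(1)}\,\Delta\sqrt L\,\varepsilon^{-3/2}\qquad(n\to\infty).$$

*The deterministic algorithm of Section 3 attains this order with feasible samples. In particular, no algorithm for (1) has a uniform bound $O(n^c+n^aT)$ for this task with constants $c$ and $a<3/2$.*

*Proof.* Theorem 1 gives the upper bound, with the stopping test $\bar\chi_t+\sqrt nL\delta_k^2\le\varepsilon$. Theorem 2 gives the lower bound for every $\eta>0$. For the last claim, take $T=n^{\max\{c,1\}}$ and $\eta<3/2-a$. ∎

**Remark 2.** Theorem 2 allows queries of partial derivatives. Without constraints, $O(n^2+n^{4/3}T)$ such queries suffice [8]. In this query model, simple bounds therefore raise the dimension exponent from at most $4/3$ to $3/2$.

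## 6. Concluding Remarks

The convergence statement of [1] has been replaced by a quantitative one whose dimension exponent cannot be improved. Since Theorem 2 covers all randomized algorithms, it also covers filter methods, random subspaces, and probabilistic interpolation models.

The lower bound loses a factor $n^{o(1)}$ and is proved for $T$ polynomial in $n$. It concerns the measures $\chi$ and $\kappa$, and makes no claim about the affine scaled residual that also appears in [1]. The results are theoretical, and no numerical experiments are reported.

## Data Availability

No data were used in this study.
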